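# The travelling salesman problem on curves of linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve has linear growth if every ball of radius $R$ contains $O(R/r)$ of its points with mutual distances at least $r$. We show that the Euclidean TSP can be solved in polynomial time on every such curve, in every dimension and without knowing the curve (with the usual unit-cost arithmetic on distances). More generally, $n$ cities can be toured optimally in time $n^{O(\mu)}$, where $\mu$ is the largest ratio between the minimum spanning tree length and the diameter of a subset of the cities. This gives time $n^{O(D)}$ on plane algebraic curves of degree $D$, and time $n^{O(c)}$ on $c$-packed curves.

Unless $\mathrm{FPT}=\mathrm{W}[2]$, the growth bound cannot be relaxed. For every computable, non-decreasing and unbounded function $g$, there is then a plane curve of finite length that satisfies the bound $O((R/r)\,g(R/r))$ and on which the TSP is not polynomially solvable.

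**Keywords.** Euclidean travelling salesman problem; well-solvable special case; dynamic programming; $c$-packed curve; parameterized complexity.

## 1 Introduction

The *travelling salesman problem* (TSP) asks for a shortest closed tour through $n$ given cities. In the *Euclidean TSP* the cities are points of $\mathbb{R}^d$. This problem is NP-hard already for $d=2$ (Papadimitriou [18]), whereas it is trivial if all cities lie on a line or on a convex plane curve. A long sequence of papers has asked which other curves make it easy.

Polynomial algorithms are known for three parallel lines (Cutler [7]), for any fixed number of parallel or almost parallel lines (Rote [20]), and for a convex polygon with a fixed number of parallel segments inside (Deineko, van Dal & Rote [8]; Deineko & Woeginger [9]). Crossing-free tours through a fixed number of convex layers can be handled by the method of Alvarez, Bringmann, Curticapean & Ray [1]. All these results rest on planarity.

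Rubinstein, Thomas & Wormald [21] solve the problem on any fixed finite system of compact smooth plane curves. They require that there are finitely many intersections, and that the branches at each intersection have distinct directions. Çela, Deineko & Woeginger [5] give a quadratic algorithm for the two coordinate axes, which settled a question of Cutler. The starting point of [5], going back to [21], is that only a few edges of an optimal tour can leave a circle around the intersection point.

Sidiropoulos & Sridhar [24] replace explicit curves by a counting condition. We say that a set $\Gamma\subseteq\mathbb{R}^d$ has *growth* $\varphi(t)$ if, for all $0<r\le R$, every ball of radius $R$ contains at most $\varphi(R/r)$ points of $\Gamma$ with mutual distances at least $r$. Growth $O(t)$ is called *linear*; all the curve systems above have this property. For fixed $d$, the algorithm of [24] takes time $n^{O(\log^2 n)}$ on sets of linear growth, and time $n^{O(\log n)}$ on sets of growth $O(t^\alpha)$ with $\alpha<1$. Conditional lower bounds for $\alpha>1$ are given by Sidiropoulos, Singhal & Sridhar [23]. These results leave open where polynomial solvability ends.

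**Contribution of this paper.** We determine which growth bounds on a curve guarantee a polynomial algorithm. By a *curve* we mean any connected subset of $\mathbb{R}^d$. For a finite set $S$, let $\operatorname{mst}(S)$ be the length of its minimum spanning tree. The *tree ratio* of a set $P$ of cities is
$$\mu(P)=\max\left\{\frac{\operatorname{mst}(S)}{\operatorname{diam}(S)}\;:\;S\subseteq P,\ |S|\ge 2\right\}.$$

Our main result (Theorem 5.1) is that **the Euclidean TSP can be solved in time $n^{O(\mu(P))}$**, counting arithmetic on distances at unit cost. The constant in the exponent does not depend on the dimension, and the algorithm reads only the distance matrix. We obtain the following running times (Corollary 6.3).

| The cities lie on | Time |
|---|---|
| a curve of growth $ct$, or a $c$-packed curve, in $\mathbb{R}^d$ | $n^{O(c)}$ |
| a curve of growth $t\,g(t)$, with $g$ non-decreasing | $n^{O(g(3n))}$ |
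| a plane algebraic curve of degree $D$ | $n^{O(D)}$ |
| $k$ lines or convex plane curves, placed arbitrarily in $\mathbb{R}^d$ | $n^{O(k)}$ |
| a fixed finite union of compact regular $C^1$ arcs and one-dimensional semialgebraic sets, with arbitrary intersections | polynomial |
| any set of growth $O(t^\alpha)$, for fixed $\alpha<1$ | polynomial |
| any set of linear growth, connected or not | $n^{O(\log n)}$ |

Thus a single algorithm is polynomial on all the curve systems mentioned above. Its exponent has a large constant, so the specialized algorithms in [5, 7, 8, 9, 20] remain faster on their own cases.

Our second result is a converse. Let $g$ be non-decreasing and efficiently computable, with $g(t^2)=O(g(t))$. We construct a plane curve of finite length and growth $O(t\,g(t))$ such that Set Cover, with $N$ sets and elements and solution size at most $g(N)$, reduces in polynomial time to the TSP on this curve (Theorem 8.1). Assuming $\mathrm{FPT}\neq\mathrm{W}[2]$, it follows for every computable non-decreasing $g$ that **the TSP is polynomially solvable on all curves of growth $O(t\,g(t))$ if and only if $g$ is bounded** (Corollary 8.4). Unlike [23], we make no use of the Exponential Time Hypothesis; note that the recent preprint [26] announces a subexponential algorithm for the general TSP.

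Sections 3 and 4 each establish one structural property of optimal tours. Section 5 derives the algorithm, and Section 6 applies it to curves. Sections 7 and 8 prove the converse.

## 2 Preliminaries

Throughout, $P$ is a set of $n\ge3$ distinct cities. We write $[a,b]$ for the edge between $a$ and $b$, and $|ab|$ or $|e|$ for the length of an edge. The total length of a graph $G$ is $\|G\|$, and $G[A]$ is its subgraph induced by $A$. The number of edges of $G$ with exactly one end in $A$ is $\partial_G(A)$. The closed ball with centre $o$ and radius $r$ is $B(o,r)$. Sets with fewer than two points have tree ratio $1$ by convention. Hence $1\le\mu(S)\le\mu(P)$ for all $S\subseteq P$.

As is customary for exact Euclidean algorithms, we add distances and compare their sums at unit cost. Our results also hold on a Turing machine in the following sense. A special case is *polynomially solvable* if, for rational cities and $0<\varepsilon<1$, a tour within additive error $\varepsilon$ of the optimum can be found in time polynomial in the input length and in $\log(1/\varepsilon)$. Both directions of Corollary 8.4 are proved for this notion.

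To treat the two models together, we call a tour of $P$ *almost optimal* if it exceeds the optimum by at most half the smallest distance in $P$.

We will need three simple lemmas.

**Lemma 2.1** *If $S$ lies on a connected finite union of arcs of total length $\ell$, then $\operatorname{mst}(S)\le2\ell$.*

*Proof.* Traverse the union twice and take shortcuts between the points of $S$. □

**Lemma 2.2** $\mu(P\cup Q)\le\mu(P)+\mu(Q)+1$.

*Proof.* For $S\subseteq P\cup Q$, join minimum spanning trees of $S\cap P$ and $S\setminus P$ by one edge. □

**Lemma 2.3** *An integer $m$ with $\mu(P)\le m\le 5\mu(P)$ can be computed in polynomial time.*

*Proof.* Let $m$ be the least integer such that $2\operatorname{mst}(P\cap B(a,|ab|))\le m\,|ab|$ for all distinct $a,b\in P$. This ball has diameter $2|ab|$, so $m\le\lceil4\mu(P)\rceil$. If $a,b$ realize the diameter of $S$, then $S\subseteq B(a,|ab|)$, and Lemma 2.1 gives $\operatorname{mst}(S)\le m\,|ab|$. □

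## 3 The structure of optimal tours: edges near a ball

The arguments in [5, 21] concern circles around the intersection points. We have no distinguished points, and we need a statement that holds for all balls. A multigraph on $P$ is called *$\kappa$-sparse* if every ball $B(o,r)$ satisfies
$$\sum_{e\text{ has an end in }B(o,r)}\min\{|e|,r\}\;\le\;\kappa r. \tag{1}$$
This is a variant of the $c$-packedness of Driemel, Har-Peled & Wenk [13].

**Theorem 3.1** *Every almost optimal tour of $P$ is $85\mu(P)$-sparse.*

We bound the long edges and the short edges separately. The first lemma is a relative of the packing property of optimal tours [4, 25], in a form that does not depend on the dimension. The second is a patching argument as in Arora [2] and Bartal, Gottlieb & Krauthgamer [3]. In both lemmas, $T$ is a tour that exceeds the optimum by at most $r$.

**Lemma 3.2** *At most four edges of $T$ join $B(o,r)$ to the outside of $B(o,20r)$.*

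*Proof.* Suppose there are five. We can orient $T$ so that three of them point outwards. Among any three non-zero vectors, two form an angle of at most $120^\circ$. Hence there are outward edges $[a_1,b_1]$ and $[a_2,b_2]$ with $a_1,a_2\in B(o,r)$ and $\angle b_1ob_2\le120^\circ$. Their four ends are distinct.

Put $x=|ob_1|$ and $y=|ob_2|$, where $20r<x\le y$. Then
$$|b_1b_2|^2\le x^2+xy+y^2\le\left(y+\tfrac34x\right)^2 .$$
Both edges point outwards, so replacing them by $[a_1,a_2]$ and $[b_1,b_2]$ yields a tour. The old edges have total length at least $x+y-2r$, and the new ones at most $2r+y+\frac34x$. The gain is at least $x/4-4r>r$, a contradiction. □

**Lemma 3.3** *Every $S\subseteq P$ satisfies $\|T[S]\|\le2\operatorname{mst}(S)+r$.*

*Proof.* We may assume $S\ne\emptyset$. Delete the edges of $T[S]$ from $T$, and add a minimum spanning tree $F$ of $S$. The result is connected, and all its vertices of odd degree lie in $S$. Pair these vertices arbitrarily, and add the symmetric difference of the paths in $F$ that join the pairs. This gives a connected Eulerian multigraph. Shortcutting it produces a tour of length at most $\|T\|-\|T[S]\|+2\|F\|$. □

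*Proof of Theorem 3.1.* If $r$ is less than half the smallest distance, then $B(o,r)$ contains at most one city, and the sum in (1) is at most $2r$. Otherwise both lemmas apply. The set $S=P\cap B(o,20r)$ has $\operatorname{mst}(S)\le40\mu(P)r$. All but at most four of the edges in (1) belong to $T[S]$. The sum is therefore at most $80\mu(P)r+r+4r$. □

## 4 The structure of optimal tours: hierarchies of small cuts

A *hierarchy* on $P$ is obtained by splitting $P$ into two non-empty parts, and splitting the parts recursively until only single cities remain. Its *width* in a multigraph $G$ is the largest value of $\partial_G(A)$ over all sets $A$ that occur. This is a rooted form of the carvings of Seymour & Thomas [22]. We will apply the following theorem to the union of two tours.

**Theorem 4.1** *Let $\kappa\ge1$, and let $G$ be a $\kappa$-sparse multigraph on $P\subset\mathbb{R}^d$ with maximum degree at most $4$. Then $G$ has a hierarchy of width at most $36\kappa+4$.*

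In fixed dimension, $c$-packed graphs are known to have separators and treewidth $O(c)$; see Deryckere, Gudmundsson, van Renssen, Sha & Wong [11]. We avoid any dependence on $d$ by writing Euclidean distances as averages of cuts, in the manner of Linial, London & Rabinovich [16].

**Lemma 4.2** *Let $G$ be as in Theorem 4.1, and let $A\subseteq P$ satisfy $\partial_G(A)>36\kappa$. Then $A$ splits into non-empty parts $A'$ and $A''$ with $\partial_G(A')<\partial_G(A)$ and $\partial_G(A'')<\partial_G(A)$.*

*Proof.* Give each $a\in A$ the weight $\omega(a)$, defined as the number of edges from $a$ to $P\setminus A$. The total weight is $w=\partial_G(A)$. For a partition of $A$ into $A'$ and $A''$, let $e(A',A'')$ be the number of edges between the parts. Since $\partial_G(A')=\omega(A')+e(A',A'')$, any partition with
$$e(A',A'')<\min\{\omega(A'),\omega(A'')\}$$
proves the lemma. Suppose there is no such partition. Then every partition satisfies $e(A',A'')\ge\omega(A')\,\omega(A'')/w$.

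Let $f$ be a real function on $A$. Apply this inequality to $A'=\{a:f(a)\le s\}$ and integrate over $s$. This gives
$$\sum_{[a,b]\in G[A]}|f(a)-f(b)|\;\ge\;\frac1w\sum_{\{a,b\}\subseteq A}\omega(a)\,\omega(b)\,|f(a)-f(b)|. \tag{2}$$
Inequality (2) also holds for $f:A\to\mathbb{R}^d$: apply it to $\langle f,u\rangle$ and average over all unit vectors $u$.

Let $B(o,R)$ be a smallest ball that has its centre in $A$ and contains weight at least $w/3$. We take $o$ as the origin. A single city has weight at most $4<w/3$, so $R>0$. By the minimality of $R$, for every $a\in A$ the cities at distance less than $R$ from $a$ have total weight less than $w/3$. We now choose $f$.

*Case 1: the weight outside $B(o,2R)$ is at least $w/3$.* Put $f(x)=\min\{|x|,2R\}$. If $a\in B(o,R)$ and $b\notin B(o,2R)$, then $|f(a)-f(b)|\ge R$. Hence the right side of (2) is at least $wR/9$.

*Case 2: the weight in $B(o,2R)$ exceeds $2w/3$.* Put $f(0)=0$, and for $x\neq 0$ put
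$$f(x)=\rho(|x|)\,\frac{x}{|x|},\qquad\text{where }\rho(s)=\max\{0,\min\{s,\,4R-s\}\}.$$
This map is $1$-Lipschitz. Indeed, if $|x|=s$, $|y|=t$, and the angle between $x$ and $y$ is $\theta$, then
$$|f(x)-f(y)|^2=(\rho(s)-\rho(t))^2+2\rho(s)\rho(t)(1-\cos\theta)\le(s-t)^2+2st(1-\cos\theta)=|x-y|^2 .$$
Moreover, $f$ is the identity on $B(o,2R)$. For each $a\in A$ in this ball, the cities of the ball at distance at least $R$ from $a$ have weight more than $w/3$. Hence the right side of (2) is at least $\frac1w\cdot\frac12\cdot\frac{2w}3\cdot\frac w3\cdot R=wR/9$.

In both cases $f$ is $1$-Lipschitz, is constant outside $B(o,4R)$, and has an image of diameter at most $4R$. So an edge $e$ contributes to the left side of (2) only if it has an end in $B(o,4R)$, and then it contributes at most $\min\{|e|,4R\}$. By (1), the left side is at most $4\kappa R$. This yields $w\le36\kappa$, a contradiction. □

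*Proof of Theorem 4.1.* We start from $\partial_G(P)=0$. Consider a set $A$ with $|A|\ge2$ and $\partial_G(A)\le36\kappa+4$. If $\partial_G(A)\le36\kappa$, split off any single city. Otherwise apply Lemma 4.2. In either case, at most $36\kappa+4$ edges leave each part. □

## 5 The algorithm

**Theorem 5.1** *Given the distances of $n$ cities $P$ in a Euclidean space of any dimension, an optimal tour can be computed in time $n^{O(\mu(P))}$ with unit-cost arithmetic. For rational cities, a Turing machine finds a tour within additive error $\varepsilon$ in time $n^{O(\mu(P))}$ times a polynomial in the input length and in $\log(1/\varepsilon)$.*

The difficulty is that the hierarchy depends on the unknown optimal tour $T$. We therefore take a hierarchy for the multigraph $T_0+T$, where $T_0$ is a tour that we already know. Every set of this hierarchy consists of a few intervals of $T_0$, and such sets can be enumerated.

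The resulting dynamic program searches an exponential neighbourhood of $T_0$, in the sense of Deineko & Woeginger [10]. Its tables are the usual ones for tours on branch decompositions, as in the tour merging of Cook & Seymour [6], where the merged tours are known in advance.

**Lemma 5.2** *Let a tour $T_0$, an integer $K\ge4$ and arbitrary symmetric distances be given. In time $n^{O(K)}$ one can find a tour that is no longer than any tour $T$ for which $T_0+T$ has a hierarchy of width at most $K$.*

*Proof.* Call a non-empty set $A\subseteq P$ a *candidate* if $\partial_{T_0}(A)\le K$. The edges of $T_0$ that leave $A$ determine $A$ up to complementation. So there are at most $2(n+1)^K$ candidates, and we can list them.

A *cover* of $A$ is a system of at most $K/2$ vertex-disjoint paths whose vertex sets partition $A$. Single vertices count as paths. The *signature* of a cover is the set of pairs of ends of its paths. There are $n^{O(K)}$ signatures. For every candidate $A\ne P$ and every signature we store at most one cover. A single city receives its trivial cover.

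The other candidates $A$ are processed in order of increasing size. We try every partition of $A$ into two candidates, every pair of covers stored for the two parts, and every set of at most $K$ edges between the parts. Whenever the union is a cover of $A$, we keep it if it is the shortest found so far with its signature. For $A=P$ we keep the shortest union that is a tour. All this takes time $n^{O(K)}$.

Now let $T_0+T$ have a hierarchy of width at most $K$. Every set $A$ in it is a candidate. For $A\neq P$, the graph $T[A]$ is a cover with $\partial_T(A)/2$ paths. We claim that a cover with the same signature and no greater length is stored for $A$.

This is clear for single cities. Otherwise let $A'$ and $A''$ be the two parts of $A$. At most $K$ edges of $T$ join them. In $T[A]$, replace $T[A']$ and $T[A'']$ by the stored covers with the same signatures. This preserves all degrees and all connections between path ends, and by induction it does not increase the length. The result is one of the unions tried for $A$, which proves the claim. The same replacement for $A=P$ gives a tour of length at most $\|T\|$. □

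It remains to find a sparse tour $T_0$. We obtain it by adding the cities one at a time, as in the iterative compression of Reed, Smith & Vetta [19].

*Proof of Theorem 5.1.* Compute $m$ by Lemma 2.3, and put $\kappa=170m+2$ and $K=36\kappa+4$. Let $P_i$ consist of the first $i$ cities, so that $\mu(P_i)\le m$. The set $P_3$ has only one tour.

Suppose we know an almost optimal tour of $P_{i-1}$. By Theorem 3.1 it is $85m$-sparse. Insert the next city at an arbitrary position. This creates two new edges, so the resulting tour $T_0$ of $P_i$ is $(85m+2)$-sparse.

Let $T$ be an optimal tour of $P_i$. It is $85m$-sparse, and hence the $4$-regular multigraph $T_0+T$ is $\kappa$-sparse. By Theorem 4.1 it has a hierarchy of width at most $K$. Thus Lemma 5.2 returns an optimal tour of $P_i$. After $n-3$ rounds we are done.

On a Turing machine, let $\eta$ be the minimum of $\varepsilon$ and half the smallest distance in $P$. Run Lemma 5.2 with distances rounded to within $\eta/(2n)$. Each round then returns a tour within $\eta$ of the optimum. This tour is almost optimal, which is all that the next round needs. Finally, approximate distances suffice in Lemma 2.3 to find an integer $m$ with $\mu(P)\le m=O(\mu(P))$. □

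## 6 The tree ratio of cities on curves

**Theorem 6.1** *Let $g\ge1$ be non-decreasing. If the $n$ cities of $P$ lie on a curve $\Gamma$ of growth $t\,g(t)$, then $\mu(P)\le38\,g(3n)$.*

*Proof.* Let $S\subseteq P$ have diameter $\Delta>0$. Fix $o\in S$, and put $r=\Delta/n$. Let $Q$ be a maximal subset of $\Gamma$ with mutual distances at least $r$. The open balls of radius $r$ around the points of $Q$ cover $\Gamma$. Join two points of $Q$ if their distance is less than $2r$. Since $\Gamma$ is connected, so is this graph.

The set $Q'=Q\cap B(o,3\Delta)$ has at most $3n\,g(3n)$ points. Attach every city of $S$ to a point of $Q$ at distance less than $r$. This point lies in $B(o,\Delta+r)$. Call a component of the graph induced on $Q'$ *used* if some city is attached to it.

If $Q'=Q$, there is only one component. Otherwise every component contains a point at distance more than $3\Delta-2r$ from $o$. A used component then contains a path whose ends are more than $2\Delta-3r\ge\Delta/2$ apart, so it has more than $n/4$ points. In either case at most $12\,g(3n)$ components are used.

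Take spanning trees of the used components, of total length at most $6\,g(3n)\Delta$. Add the attaching edges, of total length at most $\Delta$. Finally, connect the pieces by at most $12\,g(3n)$ edges between cities of $S$. The resulting network has length at most $19\,g(3n)\Delta$, and Lemma 2.1 completes the proof. □

A curve is *$c$-packed*, for $c\ge1$, if its length inside every ball of radius $R$ is at most $cR$ [13]. Such a curve has growth $3ct$. To see this, take at least two of its points in $B(o,R)$ with mutual distances at least $r$. The open balls of radius $r/2$ around them are disjoint and lie in $B(o,3R/2)$. By connectedness, each of them contains length at least $r/2$.

For the remaining cases we estimate the tree ratio directly.

**Lemma 6.2**

*(a) On the zero set of a non-zero real polynomial of degree $D$ in two variables, $\mu=O(D)$.*

*(b) On a union of $k$ lines or convex plane curves in $\mathbb{R}^d$, $\mu\le5k$.*

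*(c) On a fixed finite union of one-dimensional semialgebraic sets and compact $C^1$ arcs with non-vanishing derivative, $\mu$ is bounded.*

*(d) On a set of growth $O(t^\alpha)$, $\mu=O(1)$ for fixed $\alpha<1$, and $\mu=O(\log n)$ for $\alpha=1$.*

*Proof.* Let $S$ be a set of cities with diameter $\Delta$.

(a) Let $Z$ be the zero set, and let $B$ be a disc of radius $\Delta$ containing $S$. Almost every line meets $Z$ in at most $D$ points. By Crofton's formula, $Z\cap B$ therefore has length at most $\pi D\Delta$.

The set $Z$ has at most $D(2D-1)$ components (Milnor [17]). By Bézout's theorem, at most $2D$ components of $Z\cap B$ meet the boundary circle, and the others are components of $Z$. Choose a point in each of the $O(D^2)$ components of $Z\cap B$. Any $m$ points in $B$ have a spanning tree of length $O(\sqrt m\,\Delta)$ (Few [14]). Adding such a tree to $Z\cap B$ gives a connected network of length $O(D\Delta)$, and Lemma 2.1 applies.

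(b) Collinear points have tree ratio $1$. A convex polygon of diameter $\Delta$ has perimeter at most $\pi\Delta$. Now use Lemma 2.2.

(c) A compact $C^1$ arc with non-vanishing derivative splits into finitely many pieces, on each of which the tangent stays within $60^\circ$ of one direction. Projecting onto this direction shows that $\mu\le2$ on the piece. A one-dimensional semialgebraic set splits into finitely many points and arcs along which all coordinates are monotone. Distances in the $\ell_1$-norm add up along such an arc, so $\mu\le\sqrt d$ on it. Again use Lemma 2.2.

(d) Let $S_{-1}$ be a single city of $S$. For $j\ge0$, extend $S_{j-1}$ to a maximal subset $S_j\subseteq S$ with mutual distances at least $2^{-j}\Delta$. Join each new point to a nearest point of $S_{j-1}$. This gives
$$\operatorname{mst}(S)\le\sum_{j\ge0}2^{1-j}\Delta\cdot\min\{n,\,O(2^{\alpha j})\},$$
and both bounds follow. □

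Combining these estimates with Theorem 5.1 gives the following.

**Corollary 6.3** *The Euclidean TSP can be solved within all the time bounds in the table of Section 1. In particular, it is polynomially solvable on every curve of linear growth.* □

## 7 Hard instances: the construction

An instance of *Set Cover* consists of subsets $S_0,\dots,S_{N-1}$ of $\{1,\dots,N\}$ and an integer $k\le N$. The question is whether $k$ of the sets, not necessarily distinct, cover all elements. By repeating sets and elements we may assume that their numbers agree, and that $N\ge2$ is a power of two. With parameter $k$, the problem is W[2]-complete (Downey & Fellows [12]). Thus it has no algorithm with running time $f(k)N^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[2]$.

In our reduction the tour runs along horizontal rows, and its exact height within a row selects a set. It will be essential that the rows can be spaced arbitrarily. Their positions are given by a set $Y=\{y_1<\dots<y_h\}\subseteq\{0,\dots,H-1\}$, where $h\ge k$ is even.

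**Theorem 7.1** *From a Set Cover instance and such a set $Y$ one can construct, in time polynomial in $N$ and $H$, a set of cities in $\mathbb{Z}^2$ and a number $\Lambda$ (an integer plus a sum of square roots of integers) with the following property. If a cover exists, then the optimal tour has length $\Lambda$. Otherwise every tour has length at least $\Lambda+1/(300N)$.*

The rest of this section proves Theorem 7.1.

**Slots.** A *slot* at height $0$ has the six *core cities*
$$c=(0,0),\quad p=(3,4),\quad q=(3,-4),\quad c'=(10,3),\quad p'=(7,7),\quad q'.$$
Here $q'=(7,-1)$ in a *plain* slot, and $q'=(6,0)$ in a *marked* slot. The cities $c$ and $c'$ are the *ports*. The slot also contains the four cities $(1,6)$, $(1,-6)$, $(9,9)$ and $(9,-3)$. A slot at height $z$ is the translate by $(0,z)$.

**Loops.** A *loop* consists of slots at integer heights that differ by at least $20$, together with the following cities.

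- For consecutive slots at heights $z<z'$, we subdivide the segment from $(1,z+6)$ to $(1,z'-6)$, and the segment from $(9,z+9)$ to $(9,z'-3)$, into steps of length $3$ or $4$.
- Above the highest slot, at height $z$, we add $(1,z+10)$, $(1,z+14)$, $(5,z+14)$ and $(9,z+13)$.
- Below the lowest slot, at height $z$, we add $(1,z-10)$, $(5,z-11)$, $(9,z-11)$ and $(9,z-7)$.

An edge is *short* if its length is less than $5$, and *exact* if its length is $5$. The following two facts can be read off from the coordinates.

**(L1)** The short edges of a loop form disjoint paths that contain all its cities except the ports. For consecutive slots, one path joins the lower $p$ to the upper $q$, and another joins the lower $p'$ to the upper $q'$. One further path joins $p$ to $p'$ in the highest slot, and one joins $q$ to $q'$ in the lowest slot.

**(L2)** The exact edges of a loop are the edges of the hexagon $c,p,p',c',q',q$ in every slot, and the edge $[p,q']$ in every marked slot.

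**The layout.** Put $W=100N$. Row $i$ has base height $z_i=3Wy_i$ if $i$ is odd, and $z_i=3Wy_i+5$ if $i$ is even. For $0\le a<N$, *slot $(i,a)$* lies at height $z_i+20a$.

There are columns $j=0,\dots,J$, where $J=2H(N+1)$. Each column is first built in the strip $0\le x\le10$. If $j$ is odd, it is then reflected in the line $x=5$. Finally it is translated by $(jW,0)$.

- For each element $b=1,\dots,N$, column $2Hb$ consists of a single loop, the *wall* of $b$. It contains all slots $(i,a)$. Slot $(i,a)$ is marked if and only if $i\le k$ and $b\in S_a$.
- Every other column with $0<j<J$ consists of $h$ *small loops*. The $i$-th of these contains the slots $(i,0),\dots,(i,N-1)$, all marked. The small loops in odd columns are called *relays*.
- Columns $0$ and $J$ are *ladders*, with rungs $m=-1,\dots,60NH$. In column $0$, rung $m$ consists of $(5,5m+3)$ and $(10,5m+3)$. In column $J$, it consists of $(0,5m)$ and $(5,5m)$. The rail that faces the other columns is the *inner* rail.

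Loops and ladders are called *clusters*. The gap between consecutive columns is $G=W-10$. Small loops in the same column are at distance at least $2W$. Because of the reflections, every port faces a city of the neighbouring column at the same height and at distance $G$. This city is a port of the slot with the same index $(i,a)$, or it lies on an inner rail. We call the edge between them a *link*.

**The bound $\Lambda$.** The following is a moat-packing bound in the sense of Jünger & Pulleyblank [15]. For an edge $e$, let $\nu(e)\in\{0,1,2\}$ be the number of relays that contain exactly one end of $e$. Put
$$\ell(e)=|e|-5-(G-5)\,\nu(e).$$
If there are $n$ cities and $M$ relays, put
$$\Lambda=5n+2M(G-5)+\sum_{e\text{ short}}\ell(e).$$
A tour is *tight* if it contains all short edges, all its other edges are exact edges or links, and exactly two of its edges leave each relay.

**Lemma 7.2** *Tight tours have length $\Lambda$. All other tours have length at least $\Lambda+1/(3W)$.*

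*Proof.* Every tour $T$ satisfies
$$\|T\|=5n+(G-5)\sum_{\text{relays }A}\partial_T(A)+\sum_{e\in T}\ell(e),$$
and $\partial_T(A)\ge2$ for every relay $A$.

Within a cluster we have $\ell(e)=|e|-5$. This is less than $-1/10$ for short edges, zero for exact edges, and at least $\sqrt{26}-5$ for all other edges.

Now let $e$ join two clusters. If $\nu(e)=0$, then $\ell(e)\ge G-5$. If $\nu(e)=2$, then $|e|\ge2W-10$, and so $\ell(e)\ge15$. If $\nu(e)=1$, then $\ell(e)=|e|-G$. This is zero for links, and at least $\sqrt{G^2+1}-G>1/(3W)$ otherwise.

Hence a tight tour has length $\Lambda$, and each violation of tightness adds at least $1/(3W)$. □

**Lemma 7.3** *If there is a tight tour, then there is a cover.*

*Proof.* Consider a slot in a tight tour. By (L1), each of $p,q,p',q'$ uses one short edge, and hence one exact edge.

Suppose that $c$ does not use its link. Then it uses $[c,p]$ and $[c,q]$. By (L2), both $p'$ and $q'$ must now be joined to $c'$, so $c'$ does not use its link either. The same argument applies with the two ports exchanged. So a slot uses either no link or both links. In the second case we call it *active*.

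Neighbouring columns share their links, so slot $(i,a)$ is active in all columns $1,\dots,J-1$ or in none. Exactly two edges leave each relay. Hence every row $i$ has exactly one active slot $(i,a_i)$.

Consider the wall of an element $b$, and suppose that all its $h$ active slots are plain. By (L2), the exact edges used in an active plain slot form one of the two patterns
$$\text{up: }\ [c,p],\ [c',p'],\ [q,q'];\qquad\qquad\text{down: }\ [c,q],\ [c',q'],\ [p,p'].$$
Apart from their own ports, the active slots divide the wall into $h+1$ pieces. The cities $q,q'$ of an active slot belong to the piece below it, and $p,p'$ belong to the piece above it. In both patterns no edge joins two pieces, and the two ports are joined to the same piece. Since there are only $h$ active slots, some piece is left by no edge of the tour. This is impossible.

So some active slot of the wall is marked, which means that $b\in S_{a_i}$ for some $i\le k$. □

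**Lemma 7.4** *If there is a cover, then there is a tight tour.*

*Proof.* Let $S_{a_1},\dots,S_{a_k}$ be a cover, and put $a_i=0$ for $i>k$. Declare the slots $(i,a_i)$ active. Take all short edges and all links of active slots. In every other slot, take the four exact edges at the ports.

Every loop contains an active marked slot. In one such slot take $[c,q]$, $[q',p]$ and $[p',c']$. Use the pattern *up* in all active slots above it, and the pattern *down* in all active slots below it.

In the chosen slot, the path from $c$ to $c'$ runs through the piece below and then through the piece above. In every higher active slot it runs through the piece above, and in every lower active slot through the piece below. We thus obtain $h$ disjoint paths that cover all loops. The $i$-th path joins the inner rails of the two ladders at rung $m_i=(z_i+20a_i)/5$. By the choice of the $z_i$, all differences $m_{i+1}-m_i$ are odd.

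Cut the left ladder into subladders, each containing one pair of rungs $m_i,m_{i+1}$ with $i$ odd. Traverse each subladder as follows.

1. Descend the inner rail from rung $m_i$, cross the bottom rung, and climb the outer rail back to rung $m_i$.
2. Zigzag through the rungs strictly between $m_i$ and $m_{i+1}$. Their number is even, so the zigzag ends on the outer rail.
3. Climb the outer rail, cross the top rung, and descend the inner rail to rung $m_{i+1}$.

This joins the rows in the pairs $(1,2),(3,4),\dots,(h-1,h)$.

In the right ladder, join rungs $m_i$ and $m_{i+1}$ along the inner rail for each even $i<h$. One more path covers the remaining cities. It starts at $m_1$ as in step 1. Between $m_i$ and $m_{i+1}$ it zigzags if $i$ is odd, and follows the outer rail if $i$ is even. It ends at $m_h$ as in step 3. This joins the rows in the pairs $(2,3),\dots,(h-2,h-1)$ and $(h,1)$.

The result is a single tour, and it is tight. □

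Lemmas 7.2, 7.3 and 7.4 prove Theorem 7.1.

## 8 Hard instances: the underlying curve

A function $g:[1,\infty)\to\{1,2,\dots\}$ is called *slow* if it is non-decreasing, satisfies $g(t^2)=O(g(t))$, and can be evaluated at integers $N$ in time polynomial in $N$. Rounded powers of $\log t$ and of $\log\log t$ are typical examples. A slow function satisfies $g(Ct)=O(g(t))$ for every constant $C\geq 1$.

**Theorem 8.1** *For every slow function $g$ there is a compact plane curve $\Gamma_g$ of finite length and growth $O(t\,g(t))$ with the following property. Set Cover, restricted to instances with $k\le g(N)$, reduces in polynomial time to the TSP with rational cities on $\Gamma_g$.*

On $\Gamma_g$ our algorithm takes time $n^{O(g(n))}$. By the theorem, time $n^{o(g(n))}$ would solve these Set Cover instances in time $N^{o(g(N))}$, whereas enumeration takes time $N^{g(N)+O(1)}$.

We first place the cities of Section 7 on a network of segments. The *frame* for $N$, $H$ and $Y$ consists of

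- the $h$ horizontal segments at heights $z_i$ from $x=0$ to $x=JW+10$, and
- for each cluster, the eleven vertical segments that have integer abscissas in its column and span its range of heights.

The frame is connected and contains all the cities. It does not depend on $k$ or on the sets $S_a$.

For a non-decreasing function $\psi\geq1$, we call $Y$ *$\psi$-thin* if, for all $0<r\le R$, the part of $Y$ in any interval of length $R$ can be covered by at most $\psi(R/r)$ intervals of length $r$.

**Lemma 8.2** *If $Y$ is $\psi$-thin, then the frame has growth $O(t\,\psi(t))$, with an absolute constant.*

*Proof.* It suffices to cover the part of the frame in a disc of radius $R$ by $O((R/r)\,\psi(R/r))$ discs of radius $O(r)$. The base heights $z_i$ lie in two translates of $3W\cdot Y$, so they form a $2\psi$-thin set. We distinguish three ranges of $r$.

If $r\ge HW$, the whole frame lies in a horizontal strip of height $O(r)$, and $O(R/r)$ discs suffice.

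Let $W\le r<HW$. The segments of the small loops lie within distance $W$ of the horizontal segments. Within our disc, both kinds of segments are therefore contained in $O(\psi(R/r))$ horizontal strips of height $O(r)$. Each strip needs $O(R/r)$ discs. The walls and ladders have height $O(HW)$ and are spaced $2HW$ apart. Our disc meets $O(1+R/(HW))$ of them, and each needs $O(\min\{R,HW\}/r)$ discs. This adds $O(R/r)$ discs.

Finally let $r<W$. A disc of radius $O(W)$ meets only $O(1)$ segments, which settles the case $R\le W$. If $R>W$, we first use the previous cases to cover by $O((R/W)\,\psi(R/W))$ discs of radius $O(W)$. The frame within each of these is covered by $O(W/r)$ discs of radius $r$. □

Equally spaced rows would look two-dimensional at the scale of their spacing. We therefore arrange the rows like a Cantor set.

**Lemma 8.3** *Let $g$ be slow. For $N=2^L$ one can compute, in time polynomial in $N$, an integer $H=N^{O(1)}$ and an $O(g)$-thin set $Y\subseteq\{0,\dots,H-1\}$ that contains $0$ and has even size at least $g(N)$. The constants depend only on $g$.*

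*Proof.* Fix a power of two $D\ge\max\{2,g(2)\}$ with $g(t^2)\le Dg(t)$ for all $t$. Put $\gamma(0)=1$. For $s\ge1$, let $\gamma(s)$ be the largest power of two that does not exceed $g(2^s)$. Then $\gamma(2s)\le D\gamma(s)$. Consequently $\gamma(s)/\gamma(s-1)$ is an integer between $1$ and $D$, and
$$\gamma(s+j)\le D\,\gamma(\max\{s,j\})\le D\,\gamma(s)\,\gamma(j). \tag{3}$$
Define
$$Y_0=\Big\{\sum_{s=1}^La_sD^{L-s}\;:\;a_s\in\mathbb{Z},\ \ 0\le a_s<\gamma(s)/\gamma(s-1)\Big\}.$$
This set has $\gamma(L)>g(N)/2$ elements.

For $0\le s\le L$, divide $[0,D^L)$ into half-open *blocks of level $s$*, each of length $D^{L-s}$. By (3), a block of level $s$ contains at most $\gamma(s+j)/\gamma(s)\le D\gamma(j)$ blocks of level $s+j$ that meet $Y_0$.

Given $0<r\le R$, let $s$ be the largest level with block length at least $R$, or $s=0$ if there is none. Let $s+j$ be the smallest level, not below $s$, with block length at most $r$, or $s+j=L$ if there is none. All levels strictly between these two have block lengths between $r$ and $R$. Hence $2^j\le4R/r$.

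An interval of length $R$ meets at most two blocks of level $s$. The elements of $Y_0$ in a block of level $s+j$ fit into one interval of length $r$. So $2D\gamma(j)\le2D\,g(4R/r)=O(g(R/r))$ intervals suffice, and $Y_0$ is $O(g)$-thin. Now take $Y=\{2y,2y+1:y\in Y_0\}$ and $H=2D^L$. □

*Proof of Theorem 8.1.* For each $L\ge1$, take the frame for $N=2^L$, with $H$ and $Y$ from Lemma 8.3. It contains the origin. Scale it by the largest power of two that makes its length at most $2^{-L-2}$, and translate it by $(2^{-L},0)$. Call the result $F_L$. Let $\Gamma_g$ be the union of all $F_L$ with the segment from $(0,0)$ to $(1,0)$. This set is compact and connected, and its length is at most $2$.

By Lemma 8.2, all $F_L$ have growth $O(t\,g(t))$ with a common constant. Consider points of $\Gamma_g$ with mutual distances at least $r$ in a disc of radius $R$. The base segment contains $O(R/r)$ of them. The frames fall into three groups.

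- Frames with $2^{-L}>16R$ are more than $2R$ apart, so at most one of them meets the disc.
- A frame with $r\le2^{-L}\le16R$ contains $O((2^{-L}/r)\,g(16R/r))$ of the points. These bounds form a geometric series with sum $O((R/r)\,g(R/r))$.
- Frames with $2^{-L}<r$ lie within distance $2r$ of the origin, and together contain $O(1)$ of the points.

Thus $\Gamma_g$ has growth $O(t\,g(t))$.

Given a Set Cover instance with $N=2^L$ and $k\le g(N)$, apply Theorem 7.1 with this set $Y$, and map the cities into $F_L$. We obtain $N^{O(1)}$ cities whose coordinates have $O(\log N)$ bits. The two outcomes in Theorem 7.1 are now separated by an inverse polynomial in $N$. So a tour that is optimal up to a sufficiently small inverse polynomial error decides the instance. □

We can now state the dichotomy.

**Corollary 8.4** *Assume $\mathrm{FPT}\ne\mathrm{W}[2]$. Let $g:[1,\infty)\to\{1,2,\dots\}$ be non-decreasing and computable on the integers. Then the following are equivalent.*

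*(i) The function $g$ is bounded.*

*(ii) The Euclidean TSP is polynomially solvable on every curve of growth $O(t\,g(t))$, in every dimension.*

*(iii) It is polynomially solvable on every compact plane curve of finite length and growth $O(t\,g(t))$.*

*Proof.* Corollary 6.3 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (iii) holds and that $g$ is unbounded.

Put $t_0=2$, and successively compute integers $t_j\ge t_{j-1}^2$ with $g(t_j)\ge j+1$. On finding $t_j$, increase it if necessary so that it is at least the number of steps performed so far. Let $\tilde g(t)$ be one plus the number of indices $j\ge1$ with $t_j\le t$. Then $\tilde g$ is unbounded, $\tilde g\le g$, and $\tilde g(t^2)\le\tilde g(t)+1$. The value $\tilde g(N)$ is found by running the computation for polynomially many steps in $N$. Hence $\tilde g$ is slow.

By (iii) and Theorem 8.1, Set Cover instances with $k\le\tilde g(N)$ can be solved in polynomial time. All other instances have $N<t_k$, and enumeration solves them in time bounded by a computable function of $k$. This gives $\mathrm{FPT}=\mathrm{W}[2]$, a contradiction. □

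The same construction shows the role of $\mu$ in the exponent of Theorem 5.1.

**Corollary 8.5** *The planar Euclidean TSP is W[2]-hard with parameter $\mu$. Moreover, an algorithm with running time $f(\mu)\,n^{o(\mu)}$ would solve Set Cover in time $f'(k)\,N^{o(k)}$ for some function $f'$.*

*Proof.* Take $Y=\{0,\dots,2k-1\}$ and $H=2k$ in Theorem 7.1. This set is $\psi$-thin for the constant function $\psi=2k$. Lemma 8.2 and Theorem 6.1 give $\mu=O(k)$. □

## 9 Concluding remarks

Theorem 5.1 is phrased in terms of distances alone, but it fails for general metrics unless $\mathrm{P}=\mathrm{NP}$. Take a bipartite graph with sides $a_1,\dots,a_m$ and $b_1,\dots,b_m$, and put $M_j=3^jm$. For $i\neq j$, define $d(a_i,a_j)=|i-j|$ and $d(b_i,b_j)=M_i+M_j$. Let $d(a_i,b_j)$ be $M_j$ if $a_i$ and $b_j$ are adjacent, and $M_j+1$ otherwise.

This is a metric. Its distances are between $3/4$ and $2$ times those of the points $a_i=-i$ and $b_j=M_j$ on a line, so its tree ratio is less than $3$. Yet it has a tour of length $2\sum_jM_j$ exactly if the graph is Hamiltonian. In this example many long edges leave one small ball. Lemma 3.2, our counterpart of the circle argument in [5, 21], excludes this in Euclidean space.

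Corollary 8.4 classifies growth bounds, and it does not classify individual curves of superlinear growth. We do not know the complexity of the TSP on the Koch curve, for instance. We also do not know whether the bound $n^{O(\log n)}$ for disconnected sets of linear growth can be improved.
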